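# Multi-measurement Spectral Compressed Sensing at the Oracle Threshold in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of $s$ signals of length $n$ that share $r$ damped sinusoids, given uniformly sampled entries. Li, Zhang, Wu and Cui proved that $O(\mu_0c_{\rm s}sr^3\kappa^2\log(sn))$ samples suffice. When there are many channels, we replace this bound by the exact threshold. Let $m_\star$ be the first sample size at which an oracle that knows all frequencies and damping factors can reconstruct the signals. We give a polynomial-time algorithm that, with high probability, converges quadratically from $\max\{m_\star,m_0\}$ samples. The overhead $m_0$ has no factor $s$. It is polynomial in $r$, in two amplitude parameters, and in the logarithms of $n$ and of the problem's conditioning. Once $m_0\le m_\star$, the algorithm needs no more samples than the oracle. This gives about $sr\log(sr)$ samples for arbitrary frequencies, and $(1+o(1))sr$ for random frequencies when $\log s=o(r)$. Both leading constants are optimal.

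**Index Terms**—Multiple measurement vectors, spectral compressed sensing, sample complexity, hitting time

## I. INTRODUCTION

Consider $s$ channels of length $n$ that contain the same $r$ sinusoids with different amplitudes. They form the rows of

$$X_\star=\sum_{k=0}^{r-1}b_k\,a(p_k)^T=BA^T\in\mathbb C^{s\times n},\qquad a(z)=[1,z,\dots,z^{n-1}]^T.\tag{1}$$

As in [1], the *nodes* $p_k=e^{\imath2\pi f_k-\tau_k}$ are distinct, $\tau_k\ge0$, and $B=[b_0,\dots,b_{r-1}]$ has rank $r$. Entries of $X_\star$ are revealed one at a time, independently and uniformly with replacement. The task is to recover $X_\star$ from the first $m$ of them.

Li, Zhang, Wu and Cui [1] lift $X_\star$ to a Hankel tensor and apply a scaled gradient method, ScalHT. Their main theorem gives linear convergence when

$$m\gtrsim\mu_0c_{\rm s}\,sr^3\kappa^2\log(sn),\tag{2}$$

where $\mu_0$, $c_{\rm s}$ and $\kappa$ are the tensor's incoherence, aspect parameter and condition number. Their analysis uses a fresh sample of this size at every iteration. The model, however, has only $(s+1)r$ parameters.

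To see how far (2) can be lowered, suppose the nodes were known. Let $\Omega_{m,l}$ be the set of indices observed in channel $l$, and let $A_{\Omega_{m,l}}$ consist of the corresponding rows of $A$. Define the *oracle time*

$$m_\star=\min\{m:\ \operatorname{rank}A_{\Omega_{m,l}}=r\ \text{ for every } l\}\ \ge sr.\tag{3}$$

If $m<m_\star$, the amplitudes of some channel can move along a null vector without changing any observation. So the data cannot determine $X_\star$ before time $m_\star$. We show that, with enough channels, $X_\star$ can be computed in polynomial time at $m_\star$ itself.

### A. Contributions

1) We prove recovery from $\max\{m_\star,m_0\}$ samples (Theorem 1). Incoherence and conditioning no longer multiply $s$, and the sample size does not depend on the target accuracy.

2) We evaluate this threshold with sharp leading constants, for arbitrary nodes and for random frequencies (Corollaries 1 and 2).

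3) If running time is ignored, no conditioning parameter is needed. For generic amplitudes and any nodes, $X_\star$ becomes identifiable exactly at time $m_\star$ once $s\gtrsim r^2\log n$ (Theorem 2).

**TABLE I.** Sample sizes for recovering $X_\star$.

| Method | Samples |
|---|---|
| ScalHT [1] | $O(\mu_0c_{\rm s}sr^3\kappa^2\log(sn))$ per iteration |
| Hankel nuclear norm [2] | $O(\mu_0c_{\rm s}r\log^4n)$ per channel |
| Completion of $\mu$-incoherent real matrices [7] | $O(\mu r\max\{s,n\}\log(sn))$ |
| Theorem 1 | $\max\{m_\star,m_0\}$ |
| Lower bound | $m_\star$ |

The improvement concerns the many-channel regime. The polynomial $m_0$ has large exponents, which we have not optimized. With few channels, or with strongly correlated or concentrated amplitudes, (2) can be smaller. Our running time is polynomial but much larger than that of ScalHT, and we report no simulations.

### B. Related work

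The closest result is [1, Theorem 1]. Earlier guarantees for Hankel completion [2], [3] and atomic norm minimization [4] assume incoherence or frequency separation, and pay logarithmic factors in $n$ in every channel. Nearly rank-optimal bounds for a fast Hankel method were obtained in [5], for one channel with Gaussian measurements.

For unstructured matrix completion, recent work reaches nearly optimal [6] and optimal [7], [8] orders. Identifiability of generic matrices and tensors near the threshold is studied in [9], [10]. Unstructured methods must observe every column, so they need $m\ge n$. Our results allow $s$ and $m$ to be polylogarithmic in $n$.

The idea that many channels can match an oracle goes back to Baron et al. [11]. They proved it asymptotically for signals that are sparse in a known basis and measured by Gaussian matrices. Here the nodes are continuous, and the oracle's linear systems at time $m_\star$ may be exponentially ill-conditioned.

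Several ingredients of our method are borrowed. The loss is a Huber-type scatter loss [12], related to sparse Bayesian learning [13]. Descent by weak corrections comes from boosting and multicalibration [14], [15]. Repeated whitening was used in [16] to obtain logarithmic dependence on a condition number. Nodes are extracted by ESPRIT [17]. The proof of Theorem 2 is related to the algebraic counting in [8]. The main new step is Lemma 5, which shows that tests involving only two nodes at a time certify the whole covariance in relative error.

**Notations.** We write $[n]=\{0,\dots,n-1\}$. For $z\in\mathbb C^r$, let $A(z)=[a(z_0),\dots,a(z_{r-1})]$, so $A=A(p)$. A subscript that is an index or a tuple of indices selects rows. Channel $l$ equals $A\beta_l$, where $\beta_l=(b_{k,l})_{k\in[r]}$. We use $\langle F,Z\rangle=\operatorname{tr}(F^HZ)$, the spectral or Euclidean norm $\|\cdot\|$, and the pseudoinverse $\dagger$. The letter $C$ denotes large absolute constants.

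## II. MODEL FORMULATION AND ALGORITHM

### A. Problem formulation

The algorithm receives $r$, a failure probability $\delta$, and the parameters $d,J,\nu,\gamma$ of Section IV-A. For a large absolute constant $C_1$, it sets

$$D=d+1,\quad \Lambda=\frac{3D}{\gamma},\quad M=\nu D^2\Lambda,\quad \epsilon=\frac1{4000DM},\quad\theta=\frac{\epsilon}{10M},\quad\lambda=e^{-C_1J},$$

$$K=\lceil4(C_1+4)DJ/\epsilon^2\rceil+1,\quad N_1=\lceil C\theta^{-2}(J+\log(1/\delta))\rceil,\quad N=(K+1)N_1.$$

A *packet* consists of a channel label $l$, a pattern $\omega\in[n]^D$, and the data $y=A_\omega\beta_l$. We form $N$ packets as follows.

- If $s\ge N/\theta$, take the first $N$ channels to collect $D$ samples, in that order, and use the first $D$ samples of each.
- Otherwise, draw $N$ independent uniform labels. For each, use the next $D$ unused samples of that channel.

Below, $\mathbb E$ averages over a uniform pair $(l,\omega)$. With $G=\frac1s\sum_l\beta_l\beta_l^H$, put

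$$Y=yy^H+\lambda I,\qquad\Sigma(\omega)=\mathbb E[Y\mid\omega]=A_\omega GA_\omega^H+\lambda I.$$

We seek a *whitener*: a map from patterns to invertible $D\times D$ matrices $W(\omega)$ such that $S=W\Sigma W^H$ is usually close to $I$. A pattern is *accurate* if $\|S(\omega)-I\|\le1/2$. Since $\lambda$ is tiny, $W(\omega)$ then determines the range of $A_\omega$ to high precision.

Let $q=\operatorname{tr}(WYW^H)$. Define $\rho(q)=q$ for $q\le M$ and $\rho(q)=M+M\log(q/M)$ otherwise. The loss and the clipped whitened sample are

$$\Phi(W)=\mathbb E\big[\rho(q)-\log\det(W^HW)\big],\qquad Z=\min\{1,M/q\}\,WYW^H.\tag{4}$$

### B. Algorithm: boosted whitening

For scalars $\alpha,\alpha',w,w'\in\mathbb C$, define the following functions of $\omega$:

$$u=\alpha Wa_\omega(w),\qquad v=\alpha'Wa_\omega(w'),\qquad H=\lambda WW^H/\Lambda.$$

A *move* is any of the Hermitian-valued functions

$$\begin{aligned}
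&\text{(i)}\quad \tfrac12(uv^H+vu^H)\,\mathbf 1\{\|u\|\le1,\ \|v\|\le1\},\\
&\text{(ii)}\quad \|u\|^{-2}uu^H\,\mathbf 1\{\|u\|>1\},\\
&\text{(iii)}\quad H\,\mathbf 1\{\|H\|_F\le1\},\qquad \|H\|_F^{-1}H\,\mathbf 1\{\|H\|_F>1\},\qquad -I/\sqrt D.
\end{aligned}$$

Every move $F$ satisfies $\|F\|_F\le1$. Its *score* is $\mathbb E\langle F,Z-I\rangle$. Its *empirical score* is the same average taken over a batch of packets.

For the final stage, split a pattern as $\omega=(\xi,t)$ with $\xi\in[n]^d$. Given an initial estimate $z^0$, associate with each packet the polynomial

$$\varphi_{l,\omega}(z)=\det\begin{bmatrix}A_\xi(z^0)^HA_\xi(z)&A_\xi(z^0)^Hy_\xi\\A_t(z)&y_t\end{bmatrix}.\tag{5}$$

**Algorithm 1 (Boosted whitening).** Split the packets into $K+1$ consecutive batches of size $N_1$.

1. Start from $W=e^{-2J}I$. On each of the first $K$ batches in turn, search for a move $F$ with empirical score above $2\epsilon$. If there is one, set $W\leftarrow(I-\epsilon F/2)^{1/2}W$. Otherwise go to Step 2.
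2. Compute $z^0$ by Algorithm 2.
3. Let $\varphi$ be the vector of polynomials (5) from the last batch, divided by $\sqrt{N_1}$. Iterate $z^{j+1}=z^j-\varphi'(z^j)^\dagger\varphi(z^j)$.
4. Obtain $X^j$ by fitting each channel's amplitudes to its observed entries by least squares, with nodes $z^j$.

**Algorithm 2 (Initial nodes).** Let $\widehat\Sigma=(W^HW)^{-1}$. Run $\lceil C\log(1/\delta)\rceil$ independent trials, which use no further observations.

1. Draw independent uniform $\xi,\xi'\in[n]^d$. Let $\Gamma$ and $\Gamma'$ be the leading $d\times d$ blocks of $\widehat\Sigma(\xi,\xi'_0)$ and $\widehat\Sigma(\xi',\xi_0)$. Discard the trial if $\xi'$ contains $n-1$, or if the $r$-th largest eigenvalue of $\Gamma$ or $\Gamma'$ is below $e^{-6J}$.
2. Let the row vector $\pi_t$ minimize $(-\pi,1)\widehat\Sigma(\xi,t)(-\pi,1)^H$. Let $P_0$ and $P_1$ have rows $\pi_{\xi'_i}$ and $\pi_{\xi'_i+1}$ respectively, for $i\in[d]$.
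3. Let $Q$ hold $r$ orthonormal leading eigenvectors of $\Gamma$. Record the characteristic polynomial of $(P_0Q)^\dagger P_1Q$.

Take the median of the real and imaginary parts of each recorded coefficient. Output the roots $z^0$ of the resulting monic polynomial.

## III. POLYNOMIAL-TIME COMPUTATION

We count exact real arithmetic operations. Eigendecomposition and univariate root finding are treated as primitives of polynomial cost.

**Lemma 1 (Cost).** *Once the packets are formed, Steps 1 and 2 and each iteration of Step 3 cost $(nN)^{O(1)}$ operations, with an absolute exponent. Step 4 returns $X^j$ in factored form in $O(mr^2+nr)$ operations.*

*Proof.* We evaluate $W(\omega)$ by replaying at most $K$ stored moves. Apart from the search for a move, all steps are linear algebra.

Given $h$ real polynomials of degree at most $\Delta$ in a fixed number of variables, one can find a point in every realizable sign pattern in $(h\Delta)^{O(1)}$ operations [18, Ch. 13]. A move has at most eight real parameters. On a batch, its indicators are determined by $2N_1$ polynomials of degree at most $2n$. Enumerate their sign patterns. On each pattern, clearing positive denominators turns "empirical score $>2\epsilon$" into one polynomial inequality of degree $O(nN_1)$. A second application of the same result finds a solution or shows that none exists. ∎

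## IV. THEORETICAL RESULTS

### A. Definitions

**Definition 1 (Amplitude parameters).** Let $g_k=G(k,k)$ and $R(k,k')=G(k,k')/\sqrt{g_kg_{k'}}$. We take any $\gamma\in(0,1]$ and $\nu\ge1$ such that

$$R\succeq\gamma I,\qquad\max_l\sum_k|b_{k,l}|^2/g_k\le\nu r.$$

Neither parameter depends on the nodes or on the relative powers of the sinusoids.

**Definition 2 (Resolvability).** The signal is *$(d,J)$-resolvable* if both of the following hold.

- **(R1)** We have $J\ge\max\{r\log n,\log(\nu/\gamma)\}$, and for every $k$,
$$e^{-J}\le g_k\le e^J,\qquad|p_k|^n\ge e^{-J},\qquad\prod_{k'\ne k}|p_k-p_{k'}|\ge e^{-J}.$$
- **(R2)** For uniform $\xi\in[n]^d$, we have $\det(A_\xi^HA_\xi)\ge e^{-J}$ with probability at least $1/2$.

Let $d_\star$ be the least $d$ for which $A_\xi$ has rank $r$ with probability at least $1/2$. Every signal (1) is $(d_\star,J)$-resolvable for some finite $J$, which measures conditioning on a logarithmic scale. Put

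$$r'=\frac n{\lfloor n/r\rfloor}\le\frac r{1-r/n},\qquad\bar d=\lceil r'\log(2r)\rceil.$$

Lemma 2 shows that $r\le d_\star\le\bar d$.

### B. Theoretical guarantees

**Theorem 1 (Recovery at the oracle time).** *Let $X_\star$ be $(d,J)$-resolvable, with $s\ge2$, $n\ge20d$ and $0<\delta\le1/3$. Put*

$$m_0=C(\nu d^4/\gamma)^8\,(J+\log(1/\delta))^3.$$

*With probability at least $1-\delta$, the following holds for all $m\ge\max\{m_\star,sd,m_0\}$. After relabeling the nodes, the iterates of Algorithm 1 satisfy $\|z^j-p\|\le n^{-4}2^{-2^j}$. Moreover,*

$$\|X^j-X_\star\|_F\le2^{-2^j}\,\|B\|_F/\varsigma\qquad\text{whenever }2^{-2^j}\le\varsigma,$$

*where $\varsigma=\min_l\sigma_r(A_{\Omega_{m,l}})>0$ is the least singular value of the oracle's systems.*

*If $d=d_\star$, the conclusion holds for all $m\ge\max\{m_\star,m_0\}$. If also $s\ge m_0/r$, it holds for all $m\ge m_\star$.*

*Proof.* The parameter choices give $N/\theta=O(D^6M^8(J+\log(1/\delta))^2)$ and $M=3\nu D^3/\gamma$. Hence $m_0\ge CD(N/\theta)\log(N/(\theta\delta))$. By Lemma 3, the packets lie among the first $\max\{sd,m_0\}$ samples, except with probability $\delta/4$.

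Apply Lemma 4 to each batch with failure probability $\delta/(4K+4)$. This is allowed because $\log K=O(J)$ and the function classes in Lemmas 6 and 8 have pseudo-dimension $O(J)$. Lemma 7 fails with probability at most $\delta/4$. Lemmas 6–8 then give the bound on $z^j$.

It follows that $\zeta:=\|A(z^j)-A\|\le en^{3/2}\|z^j-p\|\le en^{-5/2}2^{-2^j}$, which is at most $\varsigma/2$ when $2^{-2^j}\le\varsigma$. The fitted amplitudes of channel $l$ are then within $2\zeta\|\beta_l\|/\varsigma$ of $\beta_l$. Since $\|A(z^j)\|\le e\sqrt{nr}$ and $\varsigma\le\sqrt n$, the error in that channel is at most

$$(2e\sqrt{nr}+\sqrt n)\,\zeta\|\beta_l\|/\varsigma\le2^{-2^j}\|\beta_l\|/\varsigma.$$

Summing squares over $l$ gives the bound on $X^j$.

Finally, let $d=d_\star$. If $s<N/\theta$, then $sd\le m_0$. Otherwise Lemma 2(a) gives $m_\star>sd$, except with probability $e^{-s/12}\le\delta/4$. The last assertion follows from $m_\star\ge sr$. ∎

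**Corollary 1 (Arbitrary nodes).** *Assume only (R1), $s\ge2$, $n\ge20\bar d$ and $\delta\le1/3$. Run Algorithm 1 with $(\bar d,CrJ)$ in place of $(d,J)$, and let $m_0$ be the corresponding overhead. With probability at least $1-2\delta$, the conclusion of Theorem 1 holds for all*

$$m\ge\max\{\,r's\log(sr/\delta),\ m_0\}.$$

*Proof.* Combine Theorem 1 with Lemma 2(b), using $\bar d\le r'\log(2er)\le r'\log(sr/\delta)$. ∎

The leading constant is optimal. If $r$ divides $n$ and $p_k=e^{\imath2\pi k/r}$, each channel must see every residue modulo $r$. Then $m_\star$ is the coupon collector's time for $sr$ coupons, which is $(1+o(1))sr\log(sr)$ in probability.

**Corollary 2 (Random frequencies).** *Let $\tau_k=0$, let the $f_k$ be independent and uniform on $[0,1)$, and let $B$ have independent standard Gaussian entries. Suppose $n\ge20r^2$ and $s\ge(r\log n)^C$. As $s\to\infty$, with probability $1-o(1)$, Algorithm 1 recovers $X_\star$ for every $m\ge m_\star$. If also $\log s=o(r)$, then $m_\star=(1+o(1))sr$ with probability $1-o(1)$.*

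*Proof.* See Appendix D. ∎

**Remark 1 (The parameters of [1]).** Suppose the lifted tensor is $\mu_0$-incoherent, with $\mu_0c_{\rm s}r\le n/2$. After scaling so that $\max_kg_k=1$, condition (R1) holds with $J=O(r\log(n\kappa\nu/\gamma)+\mu_0c_{\rm s}r)$; see Appendix D. So in Corollary 1, $\mu_0$ and $\kappa$ affect only the overhead, and $\kappa$ does so only through its logarithm.

**Remark 2 (Unknown $d_\star$).** Condition (R2) persists when $d$ increases. If $n\ge20\bar d$, one may therefore use $d=\min\{\lfloor m/s\rfloor,\bar d\}$. A union bound over $d_\star\le d\le\bar d$ gives recovery for $m\ge\max\{m_\star,m_0\}$, with $m_0$ evaluated at $\bar d$ and $\delta/\bar d$.

For identifiability alone, $J$, $\nu$ and $\gamma$ are unnecessary. Let $\chi$ be the minimum, over proper subspaces of $\mathbb C^r$, of the fraction of vectors $\beta_l$ outside the subspace. For generic amplitudes, $\chi=1-(r-1)/s$.

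**Theorem 2 (Identifiability at the oracle time).** *Let the nodes be arbitrary, let $n\ge2r$ and $0<\delta<1$, and suppose*

$$s\ge C\chi^{-2}r\,(r\log n+\log(1/\delta)).$$

*With probability at least $1-\delta$, $X_\star$ is the only matrix of the form $\sum_{k\in[r]}b'_ka(z_k)^T$, with distinct nonzero $z_k$, that agrees with the first $m_\star$ samples.*

*Proof.* See Appendix D. ∎

## V. CONCLUSIONS

With polynomially many channels, not knowing the frequencies costs no additional samples, even for a polynomial-time method. It remains open whether the oracle time can be reached at the near-linear cost of ScalHT, or with as few channels as Theorem 2 allows.

## APPENDIX A: ADDITIONAL PRELIMINARIES

Let $s\ge2$, and let $c_l$ count the samples in channel $l$ among the first $sd$. This binomial variable has integer mean $d$, which is therefore a median. Also $\mathbb P(c_l=d\pm1)\ge\frac12\mathbb P(c_l=d)$. Hence

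$$\mathbb P(c_l>d)\ge1/6,\qquad\mathbb P(c_l<d)\ge1/6.\tag{6}$$

The counts are negatively associated [19]. Thus $\mathbb E\prod_l\phi(c_l)\le\prod_l\mathbb E\phi(c_l)$ for nonnegative monotone $\phi$, and Chernoff bounds apply to $\sum_l\mathbf 1\{c_l>d\}$.

**Lemma 2 (The oracle time).**

*(a) For $s\ge2$, $\mathbb P(m_\star\le sd_\star)\le e^{-s/12}$.*

*(b) $\mathbb P(m_\star>m)\le sr\,e^{-m/(sr')}$ and $d_\star\le\bar d$. Under (R1), the signal is $(\bar d,CrJ)$-resolvable.*

*(c) Suppose all $r\times r$ minors of $A$ are nonzero, and let $L=\log(s/\delta)$. With probability at least $1-\delta$,*
$$m_\star\le\big\lceil s(r+\sqrt{2rL}+2L)/(1-r/n)\big\rceil.$$

*Proof.* (a) Let $\phi(c)$ be the probability that $c$ uniform rows of $A$ have rank $r$. By (6) with $d=d_\star$, we have $\mathbb E\phi(c_l)\le11/12$. Now use negative association.

(b) The matrix $A$ contains $\lfloor n/r\rfloor$ disjoint blocks of $r$ consecutive rows. Each is invertible. Let $\sigma>0$ be the least of their singular values. In each channel, keep a sampled row if its distance from the span of the rows already kept is at least $\sigma/\sqrt r$.

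If $r-i$ rows have been kept, every block contains at least $i$ eligible rows. Otherwise $r-i+1$ rows of the block would be at distance less than $\sigma/\sqrt r$ from an $(r-i)$-dimensional space, and some unit combination of them would have norm below $\sigma$.

Each sample therefore multiplies the expected total number of missing rows by at most $1-1/(sr')$. This number starts at $sr$, which proves the tail bound.

For a single channel, the same argument shows that $\bar d$ samples yield $r$ kept rows with probability at least $1/2$. In that case $\det(A_\xi^HA_\xi)\ge(\sigma^2/r)^r$. Each block is a square Vandermonde matrix times $\operatorname{diag}(p_k^t)$. Lagrange interpolation and (R1) give $1/\sigma\le\sqrt r\,2^{r-1}e^{2J}$, which proves resolvability.

(c) A channel has full rank once it has $r$ distinct indices. Until then, each sample gives it a new index with probability at least $(1-r/n)/s$. A binomial variable with mean $x\ge r+\sqrt{2rL}+2L$ is below $r$ with probability at most $e^{-(x-r)^2/(2x)}\le e^{-L}$. Take a union bound over channels. ∎

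We define the packets on the infinite sample stream, so we never condition on their being available.

**Lemma 3 (Packets).** *Let $\theta\le1/12$ and $N\ge4\log(1/\delta)$. Given the earlier packets, the next pattern is uniform and independent of the next label, and that label is within total variation distance $\theta$ of uniform.*

*With probability at least $1-\delta$, the packets lie among the first $sd$ samples if $s\ge N/\theta$, and among the first $CD(N+s\log(s/\delta))$ samples otherwise.*

*Proof.* The sampled indices are independent of the sampled labels, and no sample is used twice. This proves the claim about patterns.

If $s\ge N/\theta$, the next label is uniform over the unused channels by symmetry. Its distance from uniform is at most $N/s\le\theta$. By (6) and Chernoff's bound, at least $s/12\ge N$ channels have $c_l\ge D$, except with probability $e^{-s/48}\le\delta$.

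Otherwise the labels are exactly uniform. Let $m$ be the stated sample size. By Chernoff and union bounds, with probability at least $1-\delta$, each channel is requested at most $2N/s+3\log(2s/\delta)$ times and receives at least $m/(2s)$ samples. This suffices. ∎

We use two standard facts about pseudo-dimension.

- **(F1)** [20] Consider a $[-1,1]$-valued class of pseudo-dimension at most $V$. With probability at least $1-\delta$, averages over $C\theta^{-2}(V+\log(1/\delta))$ independent samples are uniformly within $\theta$ of the means.
- **(F2)** [21] Suppose a class has $k$ real parameters. Suppose also that, for each input and threshold $x$, the condition $f>x$ is a Boolean combination of at most three polynomial inequalities of degree at most $\Delta$ in the parameters. Then its pseudo-dimension is $O(k\log(2\Delta))$.

**Lemma 4 (Batch averages).** *Fix a class as in (F1) on the pairs $(l,\omega)$, possibly depending on earlier batches. If $N_1\ge C\theta^{-2}(V+\log(2/\delta))$, then with conditional probability at least $1-\delta$, all averages over the next batch are within $5\theta$ of their means under $\mathbb E$.*

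*Proof.* Successively couple each label maximally with a uniform label, keeping its pattern. The substitute packets are independent and uniform, so (F1) applies to them. By Lemma 3, each differs from the real packet with conditional probability at most $\theta$. Except with probability $e^{-\theta N_1/3}$, at most $2\theta N_1$ packets differ. They change each average by at most $4\theta$. ∎

## APPENDIX B: LEMMAS FOR INITIALIZATION

**Lemma 5 (Two-node certificate).** *If every move has score at most $\epsilon'$, then a uniform pattern is inaccurate with probability at most $13M\epsilon'$.*

*Proof.* For $k\in[r]$, put $u_k=\sqrt{g_k/\Lambda}\,Wa_\omega(p_k)$ and $H_k=u_ku_k^H$. Put $H_r=H$ and $h=\max_{0\le k\le r}\|H_k\|_F$. Then

$$S/\Lambda=\sum_{k,k'\in[r]}R(k,k')u_ku_{k'}^H+H_r\ \succeq\ \gamma\sum_{k=0}^rH_k.\tag{7}$$

By Cauchy–Schwarz and Definition 1, every channel satisfies

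$$q=\|Wy\|^2+\Lambda\operatorname{tr}H_r\le\Lambda(\nu r^2+\sqrt D)h\le Mh.$$

Let $\bar Z=\mathbb E[Z\mid\omega]$. The last bound shows that $\bar Z=S$ when $h\le1$, and $\bar Z\succeq S/h$ when $h>1$. In both cases $\operatorname{tr}\bar Z\le M$.

*Step 1: the event $h>1$ is rare.* Consider

$$T=\sum_{k=0}^r\frac{H_k}{\|H_k\|_F}\mathbf 1\{\|H_k\|_F>1\}.$$

This is a sum of $r+1\le D$ moves, so $\mathbb E\langle T,\bar Z-I\rangle\le D\epsilon'$. It vanishes when $h\le1$. When $h>1$, choose $k$ with $\|H_k\|_F=h$. All terms of $T$ are positive semidefinite, so (7) gives

$$\langle T,\bar Z\rangle\ge\langle H_k/h,\ \gamma\Lambda H_k/h\rangle=3D.$$

Also $\operatorname{tr}T\le r+\sqrt D\le2D$. Thus $\langle T,\bar Z-I\rangle\ge D$ on this event, and $\mathbb P(h>1)\le\epsilon'$.

*Step 2: the error is small when $h\le1$.* Let $\tilde u_k=u_k\mathbf 1\{\|u_k\|\le1\}$ and

$$\tilde S=\Lambda\sum_{k,k'\in[r]}R(k,k')\tilde u_k\tilde u_{k'}^H+\Lambda H_r\mathbf 1\{\|H_r\|_F\le1\}\ \succeq0.$$

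Take Hermitian parts term by term, and absorb the phase of $R(k,k')$ into $\alpha$. Since $|R(k,k')|\le1$, this writes $\tilde S-I$ as a nonnegative combination of moves with total weight at most $\Lambda(r^2+1)+\sqrt D\le M$. Therefore

$$\mathbb E\langle\tilde S-I,\bar Z-I\rangle\le M\epsilon'.$$

When $h\le1$, the integrand equals $\|S-I\|_F^2$. When $h>1$, it is at least $-\operatorname{tr}\tilde S-\operatorname{tr}\bar Z\ge-2M$. By Step 1,

$$\mathbb E\big[\mathbf 1\{h\le1\}\|S-I\|_F^2\big]\le3M\epsilon'.$$

Markov's inequality bounds the probability of an inaccurate pattern by $\epsilon'+12M\epsilon'$. ∎

**Lemma 6 (Whitening).** *On the events of Lemma 4, Step 1 of Algorithm 1 stops within $K$ batches. Its output is inaccurate on at most a fraction $1/(100D)$ of patterns.*

*Proof.* The functions $\langle F,Z-I\rangle/(2M)$ take values in $[-1,1]$. By (F2), they form a class of pseudo-dimension $O(\log n)$. So all empirical scores are within $10M\theta=\epsilon$ of the true scores.

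Consider an update with step $\eta=\epsilon/2$. It changes $q$ to $q-\eta\langle F,WYW^H\rangle$. The function $\rho$ is concave, with $\rho'(q)=\min\{1,M/q\}$, so $\rho(q)$ changes by at most $-\eta\langle F,Z\rangle$. Also

$$-\log\det(I-\eta F)\le\eta\operatorname{tr}F+\eta^2\|F\|_F^2.$$

The chosen move has score above $\epsilon$. Hence $\Phi$ decreases by at least $\eta\epsilon-\eta^2=\epsilon^2/4$.

Initially $\mathbb Eq\le e^{-4J}D(r^2e^J+1)\le D$, so $\Phi\le D+4DJ$. For any $W$, we have $q\ge\lambda\|W\|_F^2$. The arithmetic–geometric mean inequality then gives

$$\rho(q)-\log\det(W^HW)\ge\rho(q)-D\log(q/D)+D\log\lambda\ge D-C_1DJ,$$

where the last step uses $M\ge D$, so that the minimum is at $q=D$.

There are therefore fewer than $K$ updates. When the search fails, every score is at most $3\epsilon$. Lemma 5 bounds the inaccurate fraction by $39M\epsilon\le1/(100D)$. ∎

From now on, constants hidden in $e^{O(J)}$ are independent of $C_1$. By (R1), the quantities $n^r$, $\nu$, $\|G\|$ and $\|G^{-1}\|$ are all at most $e^{O(J)}$.

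**Lemma 7 (Initialization).** *Given the conclusion of Lemma 6, with probability at least $1-\delta/4$, Algorithm 2 returns $z^0$ satisfying $\|z^0-p\|\le\sqrt\lambda\,e^{O(J)}$ after relabeling.*

*Proof.* Call a trial *clean* if its $2d+1$ patterns are accurate, taking shifts modulo $n$. Each pattern is uniform, so a trial is unclean with probability at most $0.02$. On an accurate pattern,

$$\tfrac12\widehat\Sigma\preceq\Sigma\preceq\tfrac32\widehat\Sigma.\tag{8}$$

If $\det(A_\xi^HA_\xi)\ge e^{-J}$, then $\sigma_r(A_\xi)^2\ge e^{-J}(rd)^{1-r}\ge e^{-3J}$. Also $G\succeq e^{-2J}I$. So a clean trial passes the eigenvalue test whenever both $\xi$ and $\xi'$ satisfy the inequality in (R2). A trial is thus clean and kept with probability at least $1/4-d/n-0.02\ge0.18$. By Chernoff's bound, clean trials form a strict majority of the kept trials, except with probability $\delta/4$.

Fix a clean kept trial. The eigenvalue test and (8) show that $A_\xi$ and $A_{\xi'}$ have rank $r$, with pseudoinverses of norm at most $e^{O(J)}$. Write $\approx$ for equality up to an error of norm $\sqrt\lambda\,e^{O(J)}$.

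Compare the minimizer $\pi_t$ with $A_tA_\xi^\dagger$. By (8), for each index $t$ used in the trial,

$$\|(A_t-\pi_tA_\xi)G^{1/2}\|^2+\lambda(1+\|\pi_t\|^2)\le3\lambda(1+\|A_tA_\xi^\dagger\|^2).$$

Hence $\|\pi_t\|\le e^{O(J)}$ and $\pi_tA_\xi\approx A_t$.

Again by (8), all eigenvalues of $\Gamma$ after the first $r$ are at most $2\lambda$. Thus $\|(I-QQ^H)A_\xi G^{1/2}\|^2\le3\lambda$. It follows that $U=Q^HA_\xi$ is invertible and $QU\approx A_\xi$. Since $A_{t+1}=A_t\operatorname{diag}(p)$,

$$P_0QU\approx A_{\xi'},\qquad P_1QU\approx A_{\xi'}\operatorname{diag}(p).$$

For large $C_1$, the first matrix has full column rank, and

$$U^{-1}(P_0Q)^\dagger P_1Q\,U=(P_0QU)^\dagger P_1QU\approx\operatorname{diag}(p).$$

So the recorded coefficients are within some $\zeta=\sqrt\lambda\,e^{O(J)}$ of those of $\Pi(w)=\prod_k(w-p_k)$. By the majority property, the same holds for the median polynomial, after doubling $\zeta$.

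Let $x=4^re^J\zeta$. By (R1), the nodes are at least $2^{-r}e^{-J}$ apart, which exceeds $2x$ for large $C_1$. On the circle $|w-p_k|=x$, we have $|\Pi(w)|\ge x2^{1-r}e^{-J}=2^{r+1}\zeta$, while the two polynomials differ by at most $2^r\zeta$. Rouché's theorem places exactly one root inside each circle. ∎

## APPENDIX C: LOCAL QUADRATIC CONVERGENCE

**Lemma 8 (Quadratic convergence).** *Given the conclusion of Lemma 7 and the event of Lemma 4 for the last batch, $\|z^j-p\|\le n^{-4}2^{-2^j}$ for all $j\ge0$.*

*Proof.* At $z=p$, the last column in (5) is a combination of the others. Hence $\varphi(p)=0$.

We first bound the derivative from below. Fix a unit vector $v\in\mathbb C^r$, and choose $k$ with $|v_k|\ge r^{-1/2}$. With probability at least $1/2$, the tuple $\xi$ satisfies the inequality in (R2). For large $C_1$, the matrix $E=A_\xi(z^0)^HA_\xi$ then has $|\det E|\ge e^{-J}/2$.

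Subtract from the last column in (5) the combination of the other columns with coefficients $\beta_l$. Differentiating and taking a Schur complement gives

$$\varphi'_{l,\omega}(p)v=-\det(E)\,f(t),\qquad f(t)=\sum_{k'}b_{k',l}v_{k'}\,t\,p_{k'}^{t-1}-A_tc,$$

where $c\in\mathbb C^r$ does not depend on $t$.

Let $\mathsf S$ be the shift, $(\mathsf Sf)(t)=f(t+1)$. Then

$$\Big[(\mathsf S-p_k)\prod_{k'\ne k}(\mathsf S-p_{k'})^2f\Big](t)=b_{k,l}v_k\,p_k^t\prod_{k'\ne k}(p_k-p_{k'})^2.$$

This filter has $2r$ coefficients, whose moduli sum to at most $4^r$. So every window of $2r$ consecutive indices in $[n]$ contains a $t$ with $|f(t)|\ge4^{-r}e^{-3J}|b_{k,l}v_k|$. At least a fraction $1/(4r)$ of indices have this property.

The ratio $|b_{k,l}|^2/g_k$ has mean $1$ and is at most $\nu r$. It is therefore at least $1/2$ with probability at least $1/(2\nu r)$. Combining the three events, for an absolute constant $C_2$,

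$$\mathbb P\big(|\varphi'_{l,\omega}(p)v|\ge e^{-C_2J}\big)\ge\frac1{16\nu r^2}.$$

As $v$ varies, the indicators of these events have pseudo-dimension $O(r)$, by (F2). Since $5\theta\le1/(32\nu r^2)$, Lemma 4 gives

$$\sigma_r(\varphi'(p))\ge\sigma:=e^{-C_2J}/\sqrt{32\nu r^2}.$$

On the polydisc $|z_k|\le1+2/n$, each determinant (5) is at most $e^{O(J)}$ in modulus. By Cauchy's estimates, $\varphi'$ is $L$-Lipschitz on $\|z-p\|\le1/n$, with $L=e^{O(J)}$. Enlarge $L$ so that $\sigma/L\le n^{-4}$.

If $\|z^j-p\|\le\sigma/(2L)$, then $\sigma_r(\varphi'(z^j))\ge\sigma/2$, and

$$\|z^{j+1}-p\|=\big\|\varphi'(z^j)^\dagger\big[\varphi(p)-\varphi(z^j)-\varphi'(z^j)(p-z^j)\big]\big\|\le\frac L\sigma\|z^j-p\|^2.$$

By Lemma 7, a large enough $C_1$ ensures $\|z^0-p\|\le\sigma/(2L)$. Induction gives $\|z^j-p\|\le(\sigma/L)2^{-2^j}$. ∎

## APPENDIX D: REMAINING PROOFS

### A. Proof of Corollary 2

Take $d=r$, $J=r\log^2(sn)$ and $\delta=1/s$. By standard Gaussian bounds, with probability $1-o(1)$ we have $\frac12I\preceq G\preceq2I$ and $\max|b_{k,l}|^2=O(\log s)$. So we may take $\gamma=1/4$ and $\nu=O(\log s)$. The nodes are at least $1/(sn)$ apart, except with probability $O(r^2/(sn))$. This gives (R1).

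If $\xi\in[n]^r$ has distinct entries, then $\det A_\xi(z)$ is a nonzero polynomial with integer coefficients. Its Mahler measure is at least one, by Jensen's formula applied one variable at a time. Thus $\mathbb E_f\log|\det A_\xi|^2\ge0$. Hadamard's inequality gives $|\det A_\xi|^2\le r^r$, so Markov's inequality yields

$$\mathbb P_f(|\det A_\xi|^2<e^{-J})\le r\log r/J=o(1).$$

By Markov's inequality again, with probability $1-o(1)$, at most a quarter of all tuples have distinct entries and such a small determinant. At most a fraction $1/40$ have a repeated entry. This gives (R2).

The assumption on $s$ ensures $m_0\le sr=sd\le m_\star$, so Theorem 1 applies from time $m_\star$. Almost surely all $r\times r$ minors of $A$ are nonzero, and Lemma 2(c) gives the last claim. ∎

### B. Proof of Remark 1

The third matricization of the lifted tensor repeats each column of $X_\star$ between $1$ and $n$ times. Hence $\sigma_1(X_\star)/\sigma_r(X_\star)\le\sqrt n\,\kappa$. Moreover,

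$$X_\star^T\overline{X_\star}=sAGA^H,\qquad\gamma\operatorname{diag}(g)\preceq G\preceq r\operatorname{diag}(g).$$

So $A\operatorname{diag}(g)^{1/2}$ has condition number at most $\kappa'=\kappa\sqrt{nr/\gamma}$.

The columns of $A$ have norms in $[1,\sqrt n]$. Therefore $\max g_k/\min g_k\le n\kappa'^2$ and $\sigma_r(A)\ge1/(\sqrt n\kappa'^2)$. Since $\|a(p_k)-a(p_{k'})\|\le n^{3/2}|p_k-p_{k'}|$, the nodes are at least $(n\kappa')^{-2}$ apart.

Finally, the truncated vector $a(p_k)$ lies in the tensor's first factor space. After normalization, its first entry has squared modulus at least $1-|p_k|^2$. Incoherence gives $1-|p_k|^2\le\mu_0c_{\rm s}r/n\le1/2$, and so $|p_k|^n\ge e^{-\mu_0c_{\rm s}r}$. ∎

### C. Proof of Theorem 2

Form packets with $d=d_\star$, $\theta=\chi/12$ and

$$N=\lceil32\chi^{-1}r\,(r\log(2rn)+\log(3/\delta))\rceil.$$

Then $s\ge N/\theta$. By Lemmas 2(a) and 3, the packets are available before time $m_\star$, except with probability $2\delta/3$.

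Let $\mathcal Z$ be the Zariski-open set of $z\in\mathbb C^r$ that have distinct nonzero coordinates and are not permutations of $p$. A packet *refutes* $z$ if $y\notin\operatorname{range}A_\omega(z)$. By (3), it suffices to refute every $z\in\mathcal Z$.

*Step 1: one candidate.* Fix $z\in\mathcal Z$ and condition on the earlier packets. With probability at least $1/2$, the next pattern $(\xi,t)$ has $\operatorname{rank}A_\xi=r$. Given $\xi$, the vector $\beta_l$ avoids any specified proper subspace with probability at least $\chi/2$.

If $\operatorname{rank}A_\xi(z)<r$, then $\{\beta:A_\xi\beta\in\operatorname{range}A_\xi(z)\}$ is a proper subspace. Avoiding it refutes $z$.

Otherwise, consider $\{\beta:A\beta\in\operatorname{range}A(z)\}$. This subspace is proper, because some $p_k$ is not a coordinate of $z$. Suppose $\beta_l$ avoids it. At most one $c$ solves $A_\xi(z)c=A_\xi\beta_l$, and $z$ is refuted if none does. If one does, $A\beta_l-A(z)c$ is a nonzero sum of at most $2r$ exponentials. It cannot vanish on $2r$ consecutive indices, so $t$ refutes $z$ with probability at least $1/(4r)$.

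In all cases, the next packet refutes $z$ with probability at least $\chi/(16r)$.

*Step 2: all candidates.* We maintain a finite list of irreducible varieties that covers the unrefuted points of $\mathcal Z$. Start with $\mathbb C^r$, and discard varieties that miss $\mathcal Z$. Give a variety $V$ the weight $\deg(V)(2rn)^{\dim V}$.

For each $V$, choose $z_V\in V\cap\mathcal Z$ at which every matrix $A_\omega(z)$ attains its maximum rank over $V$. Such a point exists because these are finitely many nonempty open conditions.

Suppose the next packet refutes $z_V$, and let $i=\operatorname{rank}A_\omega(z_V)$. Some minor of order $i+1$ of $[A_\omega(z)\ \ y]$ is nonzero at $z_V$. It vanishes at every point of $V$ that the packet does not refute, and it has degree at most $rn$. Replace $V$ by the components of its intersection with the zero set of this minor. These have dimension $\dim V-1$ and, by Bézout's inequality [22], total degree at most $rn\deg V$. So the weight of $V$ is at least halved.

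By Step 1, the expected total weight after $N$ packets is at most

$$(2rn)^r\big(1-\chi/(32r)\big)^N\le\delta/3.$$

A nonempty list has weight at least one. Hence the list is empty, except with probability $\delta/3$. ∎

## REFERENCES

[1] J. Li, X. Zhang, S. Wu, and W. Cui, "Fast and provable Hankel tensor completion for multi-measurement spectral compressed sensing," arXiv:2507.04847, 2025.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, 2014.

[3] S. Zhang, Y. Hao, M. Wang, and J. H. Chow, "Multichannel Hankel matrix completion through nonconvex optimization," *IEEE J. Sel. Topics Signal Process.*, 2018.

[4] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," *IEEE Trans. Signal Process.*, 2016.

[5] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

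[6] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048, 2026.

[7] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139, 2026.

[8] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[9] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, 2016.

[10] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504, 2024.

[11] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[12] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, 1976.

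[13] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, 2007.

[14] J. H. Friedman, "Greedy function approximation: A gradient boosting machine," *Ann. Statist.*, 2001.

[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[16] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," *COLT*, 2019.

[17] R. Roy and T. Kailath, "ESPRIT—Estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.

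[20] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, 2001.

[21] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[22] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, 1983.
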